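# Coresets for Tracking a Moving Sphere: A Product Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study weighted subsets (coresets) of $n$ time-stamped points in $\mathbb R^d$, $d\ge2$, that preserve up to a factor $1\pm\varepsilon$ the sum of distances to every sphere moving at constant velocity. This models a ball falling under known gravity. For $1/(100\sqrt d)\le\varepsilon\le1/100$ and $n$ at least a fixed power of $d$, we construct inputs on which every coreset has $\Omega(d\varepsilon^{-2}\log n/\log d)$ points. In this range the bound is optimal up to a factor $O(\log d)$. The lower bound also holds for fitting a cylinder in $\mathbb R^{d+1}$. For all $n\ge d$, the worst-case total sensitivity is $\Theta(d\log n/\log d)$, and it drops to $\Theta(d+\log n)$ if the radius is known. If the radius may grow linearly with time, coresets need $\Omega(\log^2n)$ points already in the plane, for every $\varepsilon<1/3$.

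**Keywords:** sphere fitting; tracking; coresets; lower bounds; sensitivity

## 1. Introduction

Fitting a sphere to measured points is a basic step in metrology and machine vision. Epstein and Feldman [1] give a coreset of size $O(d^2\varepsilon^{-2}\log^2n)$ for the sum of distances to a sphere. They use it, one frame at a time, to follow a marble that falls onto a board. They leave open both lower bounds and extensions to other shapes. Their application suggests a question that combines the two: how small can a single summary of the whole fall be?

After the known gravity term is subtracted from the data, the center of the marble moves at constant velocity. For a collection $P$ of observations $(t,p)\in\mathbb R\times\mathbb R^d$, the function to preserve is therefore

$$\sum_{(t,p)\in P}\bigl|\,\|p-x-tv\|-r\,\bigr|,\qquad x,v\in\mathbb R^d,\ r>0.$$

The lower bounds inherited from simpler problems give only a term in $d$ and $\varepsilon$ plus a term in $\log n$. We show that, up to a factor $\log(d/\varepsilon)$, these terms multiply.

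The reason is geometric. A ball of radius $r$ that enters a hyperplane at speed $c$ has a cross-section of squared radius about $2rct$ after a short time $t$. All balls with $2rc=1$ thus fit the paraboloid $t=\|p\|^2$ to first order. Their deviations from it can encode an independent $\ell_1$ problem at each of many scales.

### 1.1. Related Work

#### 1.1.1. Spheres and Cylinders

In fixed dimension, Agarwal, Har-Peled and Varadarajan [2] treat the maximum distance to these shapes, and Har-Peled [3] approximates the minimum sum of distances. Xiao's thesis [4] studies coresets for planar circle fitting and, to our recollection, includes a logarithmic lower bound.

#### 1.1.2. Sensitivity

Total sensitivity controls the size of coresets obtained by importance sampling [5,6]. Varadarajan and Xiao [7] bound it by repeatedly removing a coreset for the maximum distance. This peeling is used in [1] and here.

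Inputs spread over geometric scales are a standard source of logarithmic lower bounds, for example for fitting two lines [8]. Musco et al. [9] obtain total sensitivity $\Omega(d\log(n/d))$ for certain robust regression losses. There the rows and queries may be chosen freely, whereas ours must come from points and spheres.

#### 1.1.3. Sparsification

Every matrix with $d$ columns has an $\ell_1$ sparsifier with $O(d\varepsilon^{-2})$ rows, by Reis and Rothvoss [10], improving Talagrand [11]. Lower bounds come from graph cuts [12] and, in fixed dimension, from the Euclidean ball [13]. Jambulapati et al. [14] sparsify a broad class of nonhomogeneous losses, paying the number of scales and three further logarithmic factors.

### 1.2. Coreset Definition

A coreset is a nonnegative reweighting of the input that preserves the cost of every moving sphere up to a factor $1\pm\varepsilon$. Its size is the number of nonzero weights. Inputs may contain repeated points; Section 3.3 removes the repetitions from the main coreset lower bound.

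### 1.3. Our Main Contribution

Let $N(d,\varepsilon)$ be the worst-case size of an $\ell_1$ sparsifier in $\mathbb R^d$. Throughout, $d\ge2$ and $C$ denotes a sufficiently large absolute constant. For $\varepsilon<1/4$ and $n\ge(d/\varepsilon)^C$, Theorem 1 gives an input of at most $n$ points whose $\varepsilon$-coresets all have size

$$\Omega\left(N(d,4\varepsilon)\,\frac{\log n}{\log(d/\varepsilon)}\right).$$

For $1/(100\sqrt d)\le\varepsilon\le1/100$ this is $\Omega(d\varepsilon^{-2}\log_dn)$, and the same number of bits is needed by any encoding. Theorem 3 shows that coresets of size $O(d\varepsilon^{-2}\log(d/\varepsilon)\log_dn)$ exist whenever $n\ge d$.

We also determine the worst-case total sensitivity up to absolute constants, for all $n\ge d$:

| Radius of the moving sphere | Total sensitivity | Proof |
|---|---|---|
| Known | $\Theta(d+\log n)$ | Theorem 4 |
| Unknown and constant | $\Theta(d\log n/\log d)$ | Theorem 2 |
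| Growing linearly ($d=2$, times in $[1,n]$) | $\Theta(\log^2n)$ | Theorem 5 |

The lower bounds use the motion, and are not claimed for a sphere at rest. The coreset upper bound is an existence result, with no claim on running time.

### 1.4. Overview

Section 2 gives the constructions and their analysis. Section 3 derives explicit bounds. Section 4 treats known and growing radii, and Section 5 lists the remaining gaps.

## 2. Methods

### 2.1. Moving Median-Sphere

#### 2.1.1. Notation

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. A *trajectory* is a function $x(t)=x+tv$. A *moving sphere* $S$ is a trajectory together with a radius $r>0$. For an observation $o=(t,p)$, put

$$\rho(o)=\|p-x(t)\|,\qquad u(o)=\rho(o)^2/r^2-1,\qquad \operatorname{dist}(o,S)=|\rho(o)-r|=r\,\phi(u(o)),$$

where $\phi(u)=|\sqrt{1+u}-1|=|u|/(1+\sqrt{1+u})$. For $u\ge-1$,

$$\phi(u)\le\min\{|u|,\sqrt{|u|}\},\qquad \bigl|\phi(u)-|u|/2\bigr|\le u^2/2. \tag{1}$$

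If $\rho\le6r$, then also $\phi(u)\ge|u|/7$.

The function $o\mapsto u(o)$ lies in the space $V$ spanned by $1,t,t^2,\|p\|^2$ and the coordinates of $p$ and $tp$. Its dimension is $D=2d+4$.

#### 2.1.2. Problem Statement

For a finite multiset $P$ and weights $w\ge0$, let $\operatorname{cost}(P,w,S)=\sum_{o\in P}w(o)\operatorname{dist}(o,S)$. We omit $w$ when all weights are 1.

**Definition 1** (Coreset and sensitivity). The weights $w$ form an *$\varepsilon$-coreset* of $P$ if, for every moving sphere $S$,

$$|\operatorname{cost}(P,w,S)-\operatorname{cost}(P,S)|\le\varepsilon\operatorname{cost}(P,S).$$

The *sensitivity* of $o\in P$ is $s(o)=\sup_S\operatorname{dist}(o,S)/\operatorname{cost}(P,S)$, with $0/0=0$. The *total sensitivity* is $\sum_{o\in P}s(o)$.

### 2.2. Linear Sparsifiers

**Definition 2.** An *$\varepsilon$-sparsifier* of a matrix $A$ with rows $a_i\in\mathbb R^d$ is a vector $\omega\ge0$ such that $\sum_i\omega_i|\langle a_i,z\rangle|\in(1\pm\varepsilon)\|Az\|_1$ for all $z$. Let $N(d,\varepsilon)$ be the least integer such that every such matrix has an $\varepsilon$-sparsifier with at most that many nonzero entries.

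We use Lewis's theorem [15]. For every subspace $H\subseteq\mathbb R^m$ of dimension $k\ge1$, there are numbers $\ell_i\ge0$ and unit vectors $\theta_i\in\mathbb R^k$ such that

$$\sum_i\ell_i\theta_i\theta_i^{T}=I_k,\qquad H=\{(\ell_i\langle\theta_i,z\rangle)_{i\in[m]}:z\in\mathbb R^k\}.$$

If $h\in H$ corresponds to $z$, it follows that

$$\sum_i\ell_i=k,\qquad z=\sum_jh_j\theta_j,\qquad |h_i|\le\ell_i\|h\|_1. \tag{2}$$

### 2.3. Algorithms

#### 2.3.1. The Hard Input

Algorithm 1 places $L$ scaled copies of a matrix on a paraboloid.

---
**Algorithm 1:** HardInput$(a_1,\dots,a_m,K,L)$

**Input:** Unit vectors $a_i\in\mathbb R^d$, and integers $K\ge10m\sqrt d$ and $L\ge1$.
**Output:** A multiset $P$ of observations.

1. Apply a common orthogonal map and individual sign changes so that each $a_i=(\alpha_i,b_i)\in\mathbb R\times\mathbb R^{d-1}$ has $\alpha_i\ge1/K$ and $\|b_i\|\ge1/K$.
2. Set $M:=K^{16}$.
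3. For $i\in[m]$, set $q_i:=\alpha_ib_i/\|b_i\|^2$, $t_i:=\|q_i\|^2$, $\gamma_i:=\alpha_i^3/\|b_i\|^4$ and $\nu_i:=\lceil K^7/\gamma_i\rceil$.
4. For $j\in[L]$ and $i\in[m]$, let *group* $(j,i)$ consist of $\nu_iM^{5(L-j)}$ copies of $\bigl(M^{4j}t_i,(M^{2j}q_i,0)\bigr)$.
5. Return the disjoint union of the groups.
---

#### 2.3.2. Overview of Algorithm 1

A coordinate of a uniformly random unit vector has absolute value below $1/K$ with probability at most $\sqrt d/K$. A union bound over the first two coordinates of all $m$ vectors shows that Line 1 is possible. Line 3 ensures

$$t_i\cdot(t_i,q_i)=\gamma_ia_i,\qquad K^{-3}\le\gamma_i\le K^4,\qquad \nu_i\le K^{10},\qquad 1\le\nu_i\gamma_iK^{-7}\le1+K^{-3}. \tag{3}$$

Hence $|P|\le2mK^{10}M^{5(L-1)}\le K^{80L}$.

For a query aimed at one scale, our bounds on the distances shrink by $M^6$ per step inward and grow by $M^4$ per step outward. The exponent 5 in Line 4 makes both tails negligible.

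#### 2.3.3. Coreset Construction

The *chord* of a nonempty set of observations is the trajectory through an earliest member $a$ and a latest member $b$. If all times are equal, take $b=a$ and the constant trajectory.

---
**Algorithm 2:** Blocks$(P,\Lambda)$

**Input:** A multiset $P$ and an integer $\Lambda\ge2$.
**Output:** A partition of $P$ into blocks.

1. For $l=1,2,\dots$, while points remain:
   - Let $a,b$ define the chord $y$ of the remaining points.
   - Let $c$ be a remaining point that maximizes $\|p-y(t)\|$.
   - Remove the layer $Q_l:=\{a,b,c\}$.
2. Return the nonempty sets $B_j:=\bigcup_{\Lambda^j\le l<\Lambda^{j+1}}Q_l$, for $j\ge0$.
---

There are at most $1+\log_\Lambda|P|$ blocks, and $|B_j|\le3\Lambda^{j+1}$. Our coreset takes $\Lambda=\lceil\sqrt d\rceil$ and thins each block by Lemma 5 below.

### 2.4. Analysis

#### 2.4.1. The Lower Bound

**Theorem 1.** *Let $0<\varepsilon<1/4$ and let $L\ge1$ be an integer. There is an input of at most $(d/\varepsilon)^{CL}$ observations in $\mathbb R\times\mathbb R^d$ whose $\varepsilon$-coresets all have size at least $L\cdot N(d,4\varepsilon)$.*

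**Lemma 1.** *Let $\alpha>0$, let $y\in\mathbb R^{d-1}$ with $\|y\|\le1$, and let $0<\mu\le\alpha^3$. Some moving sphere satisfies*

$$u(t,(q,0))=\mu\,t\,(\alpha t+\langle q,y\rangle)\qquad\text{whenever }t=\|q\|^2.$$

**Proof.** By continuity there is $\beta\in(0,\alpha]$ with $4\alpha\beta^2-\beta^3\|y\|^2=\mu$. Put

$$c=\sqrt{\alpha\beta-\beta^2\|y\|^2/4},\qquad r=\frac1{2c},\qquad x(t)=(-t\beta y/2,\ r-ct).$$

Then $\rho^2-r^2=\|q\|^2-t+\beta t\langle q,y\rangle+\alpha\beta t^2$. The first two terms cancel, and $\beta/r^2=\mu$. ∎

**Lemma 2.** *Let $P$ be the output of Algorithm 1. For every $j\in[L]$ and unit vector $z$, there are a moving sphere $S$ and $\kappa>0$ such that all weights $w\ge0$ satisfy*

$$\Bigl|\kappa\operatorname{cost}(P,w,S)-\sum_i\omega_{ji}|\langle a_i,z\rangle|\Bigr|\le K^{-2}\|\omega\|_\infty.$$

*Here $\omega_{ji}$ is the average weight in group $(j,i)$, and $\|\omega\|_\infty$ is the maximum over all groups.*

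**Proof.** Work in the coordinates of Line 1. Changing the sign of $z$ if necessary, write $z=(\alpha,y)$ with $\alpha\ge0$. Put $\alpha'=\alpha+K^{-3}$ and $z'=(\alpha',y)$. Apply Lemma 1 to $\alpha'$, $y$ and $\mu=K^{-9}$.

The map $(t,p)\mapsto(M^{4j}t,M^{2j}p)$ takes moving spheres to moving spheres and preserves $u$. Let $S$, of radius $r$, be the image of the sphere just obtained. By (3), its value of $u$ on group $(j+k,i)$ is

$$u_{ki}=\mu\gamma_i\bigl(M^{8k}\alpha'\alpha_i+M^{6k}\langle b_i,y\rangle\bigr),\qquad |u_{ki}|\le2K^{-5}\max\{M^{8k},M^{6k}\}.$$

Set $\kappa=2K^2/(rM^{5(L-j)})$. Then

$$\kappa\operatorname{cost}(P,w,S)=\sum_{k,i}\omega_{j+k,i}\,c_{ki},\qquad c_{ki}=2K^2\nu_iM^{-5k}\phi(u_{ki}).$$

For $k=0$, (1) gives $c_{0i}\in(1\pm2K^{-5})\,\nu_i\gamma_iK^{-7}|\langle a_i,z'\rangle|$. By (3), this is within $3K^{-3}$ of $|\langle a_i,z\rangle|$.

For $k<0$, (1) gives $\phi(u_{ki})\le M^{6k}$. For $k>0$, it gives $\phi(u_{ki})\le M^{4k}$. In both cases $c_{ki}\le2K^{12}M^{-|k|}$, so $\sum_{k\ne0}c_{ki}\le K^{-3}$.

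The total error is at most $4mK^{-3}\|\omega\|_\infty\le K^{-2}\|\omega\|_\infty$. ∎

**Proof of Theorem 1.**

**Choice of the matrix:** Let $A$ have no $4\varepsilon$-sparsifier with fewer than $N(d,4\varepsilon)$ nonzero entries. We may assume that $A$ has rank $d$. Otherwise append a basis of $\ker A$; restricting to $z\perp\ker A$ shows that sparsification does not become easier.

By John's theorem, after a linear change of variables, $\|z\|\le\|Az\|_1\le\sqrt d\,\|z\|$. The sum $T$ of the row norms is then at most $\sum_k\|Ae_k\|_1\le d^{3/2}$.

Sample $m$ rows independently, with probabilities proportional to their norms, and normalize them to unit vectors $a_i$. For unit $z$, the variable $|\langle a_i,z\rangle|$ lies in $[0,1]$ and has mean $\|Az\|_1/T\ge d^{-3/2}$. Apply Hoeffding's inequality on an $(\varepsilon d^{-3/2}/4)$-net of the unit sphere. For some $m$ with $2d^{3/2}\le m\le(d/\varepsilon)^{O(1)}$, this gives a sample with

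$$G(z):=\sum_i|\langle a_i,z\rangle|\in(1\pm\varepsilon)\frac mT\|Az\|_1\qquad\text{for all }z. \tag{4}$$

In particular, $G\ge1$ on unit vectors.

**Input's size:** Run Algorithm 1 with $K=\lceil10m\sqrt d/\varepsilon\rceil$. Then $|P|\le K^{80L}\le(d/\varepsilon)^{CL}$.

**Coreset's size:** Let $w$ be an $\varepsilon$-coreset. Choose $(j,i)$ with $\omega_{ji}=\|\omega\|_\infty$. Lemma 2 with $z=a_i$, applied to $w$ and to the unit weights, gives

$$(1-K^{-2})\|\omega\|_\infty\le(1+\varepsilon)(m+K^{-2}).$$

Thus $\|\omega\|_\infty\le2m$. For any $j$ and unit $z$, the same lemma now gives

$$\Bigl|\sum_i\omega_{ji}|\langle a_i,z\rangle|-G(z)\Bigr|\le\varepsilon G(z)+(2m+2)K^{-2}\le2\varepsilon G(z).$$

By (4), the rows with $\omega_{ji}>0$ support a $4\varepsilon$-sparsifier of $A$. Each of the $L$ scales therefore contains at least $N(d,4\varepsilon)$ coreset points. ∎

#### 2.4.2. Total Sensitivity

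**Theorem 2.** *For $n\ge d$, the largest total sensitivity of an input with at most $n$ observations is $\Theta(d\log_dn)$.*

Given a moving sphere and the blocks of Algorithm 2, let $\Delta_j=\max_{o\in B_j}\rho(o)$. Call $B_j$ *near* if $\Delta_j\le6r$, and *far* otherwise.

**Lemma 3.** $\sum_{B_j\text{ far}}\Lambda^j\Delta_j\le12\operatorname{cost}(P,S)$.

**Proof.** Let $R$ be the largest value of $\rho$ on a layer $\{a,b,c\}$ with chord $y$. By convexity, $\|x(t)-y(t)\|\le R$ between the times of $a$ and $b$. Hence $c$ is within $2R$ of the chord. So is every point that remained when the layer was chosen, and all these points have $\rho\le3R$.

If $B_j$ is far, each layer $Q_l$ with $\Lambda^{j-1}<l\le\Lambda^j$ thus contains a point with $\rho\ge\Delta_j/3>2r$. Its distance to $S$ is at least $\Delta_j/6$. There are at least $\Lambda^j/2$ such layers, and different $j$ use different layers. ∎

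**Proof of Theorem 2.**

**Upper bound:** Let $\ell_o$ be the numbers in (2) for the restriction of $V$ to $B_j$, and let $o\in B_j$. If $B_j$ is near, then

$$\operatorname{dist}(o,S)\le r|u(o)|\le r\ell_o\sum_{o'\in B_j}|u(o')|\le7\ell_o\operatorname{cost}(P,S).$$

If it is far, then $\operatorname{dist}(o,S)\le\Delta_j\le12\Lambda^{-j}\operatorname{cost}(P,S)$. Each block therefore has total sensitivity at most $7D+36\Lambda$. Take $\Lambda=d$.

**Lower bound:** Run Algorithm 1 on $e_1,\dots,e_d$ with $K=\lceil10d^{3/2}\rceil$. By Lemma 2 with $z=e_i$, each group carries at least half the cost of some query. The total sensitivity is at least $dL/2$, which suffices when $n\ge K^{80}$.

For smaller $n$, place $e_1,\dots,e_d$ at time 0. The unit sphere centered at $\frac2{d-1}\sum_{k\ne i}e_k$ contains all of them except $e_i$. The total sensitivity is thus $d$. ∎

#### 2.4.3. A Nearly Matching Coreset

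**Theorem 3.** *For $n\ge d$ and $0<\varepsilon<1$, every input with at most $n$ observations has an $\varepsilon$-coreset of size $O(d\varepsilon^{-2}\log(d/\varepsilon)\log_dn)$.*

We follow the random-sign method of [11], in the elementary form of Cohen and Peng [16]. The additional difficulty is that $\phi$ is neither homogeneous nor Lipschitz at $u=-1$, the center of the sphere.

Let $m\ge8$, let $\sigma_i$ be independent uniform signs, and write $\|X\|_*=(\mathbb E|X|^{\log m})^{1/\log m}$. We use three standard facts; see [17, Chapter 4].

- **(F1)** A maximum of at most $m^3$ nonnegative variables satisfies $\|\max_kX_k\|_*\le8\max_k\|X_k\|_*$.
- **(F2)** For Euclidean vectors $U_i$, the length of $\sum_i\sigma_iU_i$ has $*$-norm at most $(\log m\sum_i\|U_i\|^2)^{1/2}$.
- **(F3)** (Contraction [17, Theorem 4.12].) If $\mathcal T$ is bounded and each $\varphi_i$ is 1-Lipschitz with $\varphi_i(0)=0$, then

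$$\Bigl\|\sup_{h\in\mathcal T}\bigl|\textstyle\sum_i\sigma_i\varphi_i(h_i)\bigr|\Bigr\|_*\le2\Bigl\|\sup_{h\in\mathcal T}\bigl|\textstyle\sum_i\sigma_ih_i\bigr|\Bigr\|_*.$$

The next lemma handles the center, with no dependence on $d$. It is used through the identity

$$\frac{(R-\rho)_+^2}{R}=\int_0^R(1-\rho^2/\delta^2)_+\,d\delta. \tag{5}$$

**Lemma 4.** *Consider at most $m$ observations $o_i=(t_i,p_i)$ with weights $w_i>0$, and write $\rho_i=\rho(o_i)$. There is a random variable $Z$ with $\|Z\|_*=O(\sqrt{\log m})$ such that, for all trajectories and all $\delta>0$,*

$$\Bigl|\sum_i\sigma_iw_i(1-\rho_i^2/\delta^2)_+\Bigr|\le Z\Bigl(\sum_{\rho_i\le3\delta}w_i^2\Bigr)^{1/2}.$$

**Proof.** We may assume that $E=\{i:\rho_i\le\delta\}$ is nonempty. Let $a,b$ define its chord $y$. Let $c\in E$ maximize $\|p_c-y(t_c)\|$, and call this maximum $R$. On $[t_a,t_b]$ we have $\|x(t)-y(t)\|\le\delta$, so $\beta:=R/\delta\le2$. The set

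$$J=\{i:t_a\le t_i\le t_b,\ \|p_i-y(t_i)\|\le R\}$$

depends only on $(a,b,c)$, and $E\subseteq J\subseteq\{i:\rho_i\le3\delta\}$.

For $i\in J$, write $p_i-y(t_i)=Rf_i$ and $t_i=(1-\lambda_i)t_a+\lambda_it_b$, with $\|f_i\|\le1$ and $\lambda_i\in[0,1]$. Let $\xi,\xi'$ be the values of $(x(t)-y(t))/\delta$ at $t_a,t_b$. Then

$$\rho_i^2/\delta^2=\|\beta f_i-(1-\lambda_i)\xi-\lambda_i\xi'\|^2=\langle U_i,Y\rangle,$$

where

$$U_i=\bigl(\|f_i\|^2,\,(1-\lambda_i)f_i,\,\lambda_if_i,\,(1-\lambda_i)^2,\,\lambda_i(1-\lambda_i),\,\lambda_i^2\bigr),$$

$$Y=\bigl(\beta^2,\,-2\beta\xi,\,-2\beta\xi',\,\|\xi\|^2,\,2\langle\xi,\xi'\rangle,\,\|\xi'\|^2\bigr).$$

The $U_i$ depend only on $(a,b,c)$. Also $\|U_i\|\le2$ and $\|Y\|\le8$. By (F2), and (F3) with $\varphi_i(h)=(w_i-h)_+-w_i$, the variable

$$\sup_{\|Y\|\le8}\Bigl|\sum_{i\in J}\sigma_iw_i(1-\langle U_i,Y\rangle)_+\Bigr|\Big/\Bigl(\sum_{i\in J}w_i^2\Bigr)^{1/2}$$

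has $*$-norm $O(\sqrt{\log m})$. Let $Z$ be its maximum over the triples, and apply (F1). ∎

**Lemma 5.** *Let $B$ consist of $m\ge8$ observations with positive weights $w$ of sum $W$. Put $\eta=C\sqrt{d\log m/m}$. There are weights $w'\ge0$, supported on at most $3m/4$ points and of sum at most $(1+\eta)W$, with the following property. For every $S$, the difference $|\operatorname{cost}(B,w',S)-\operatorname{cost}(B,w,S)|$ is at most*

*(a) $\eta\operatorname{cost}(B,w,S)$, if $\max_B\rho\le6r$;*

*(b) $\eta W\Delta/\sqrt d$, for every $\Delta\ge\max\{r,\max_B\rho\}$.*

**Proof.** Apply Lewis's theorem to $H=\{(w_if(o_i))_i:f\in V\}$. The set

$$I=\{i:\ell_i\le4D/m,\ w_i\le4W/m\}$$

has at least $m/2$ members. Put $w_i'=(1+\sigma_i)w_i$ on $I$, and $w_i'=w_i$ elsewhere. Let $Z$ be given by Lemma 4 for $I$. All sums containing $\sigma_i$ below are over $I$.

**Part (a), decomposition:** Let $h=(w_iu_i)_i\in H$, where $u_i=u(o_i)\in[-1,35]$. Then $r\|h\|_1\le7\operatorname{cost}(B,w,S)$, and we may assume $h\ne0$. Write $\phi=\psi+\phi_1$, where

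$$\psi(u)=2\bigl(\tfrac14-\sqrt{1+u}\bigr)_+^2.$$

The function $\phi_1$ equals $\phi$ for $u\ge-15/16$, and equals $7/8-2(1+u)$ below that value. Extend it to $u<-1$ by the latter formula. It is 2-Lipschitz, vanishes at 0, and lies in $[0,5]$ on $[-1,35]$.

**The term $\psi$:** If $\rho_i\le3r/4$, then $w_i\le\frac{16}7|h_i|$. By (2), $\sum_{i\in I}h_i^2\le(4D/m)\|h\|_1^2$. Lemma 4 and (5) with $R=r/4$ give

$$\Bigl|\sum\sigma_iw_i\psi(u_i)\Bigr|=O\bigl(Z\sqrt{D/m}\bigr)\|h\|_1. \tag{6}$$

**The term $\phi_1$:** Let $\mathcal T=\{g\in H:\|g\|_1\le1\}$. By (2),

$$\sup_{g\in\mathcal T}\Bigl|\sum\sigma_ig_i\Bigr|\le\max_j\Bigl|\sum\sigma_i\ell_i\langle\theta_i,\theta_j\rangle\Bigr|.$$

For each $j$, the squared coefficients sum to at most $4D/m$. By (F1) and (F2), this supremum has $*$-norm $O(\sqrt{D\log m/m})$.

For each $\lambda\in\{2^k:k\in\mathbb Z\}$, define 2-Lipschitz functions

$$\varphi_i^\lambda(g)=\begin{cases}|g|/2,&\lambda\le w_i/m,\\ 0,&\lambda\ge m^2w_i,\\ (w_i/\lambda)\,\phi_1(\lambda g/w_i),&\text{otherwise.}\end{cases}$$

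As $\lambda$ increases, each function changes at most $3\log m+2$ times. So there are at most $m^3$ distinct tuples $(\varphi_i^\lambda)_i$. By (F1) and (F3),

$$X:=\max_\lambda\sup_{g\in\mathcal T}\Bigl|\sum\sigma_i\varphi_i^\lambda(g_i)\Bigr|\quad\text{satisfies}\quad\|X\|_*=O\bigl(\sqrt{D\log m/m}\bigr).$$

Choose $\lambda$ with $\lambda/2<\|h\|_1\le\lambda$, and compare $w_i\phi_1(u_i)$ with $\lambda\varphi_i^\lambda(h_i/\lambda)$. In the first case $|u_i|\le1/m$, and by (1) they differ by at most $|h_i|/m$. In the second case they differ by at most $5\lambda/m^2$. In the third they are equal. Hence

$$\Bigl|\sum\sigma_iw_i\phi_1(u_i)\Bigr|\le2(X+6/m)\|h\|_1. \tag{7}$$

**Part (b):** For $\rho\le\Delta$, (5) gives

$$\frac\rho\Delta=1-\frac12\Bigl(1-\frac{\rho^2}{\Delta^2}\Bigr)-\frac1{2\Delta}\int_0^\Delta\Bigl(1-\frac{\rho^2}{\delta^2}\Bigr)_+d\delta.$$

Since $\sum_{i\in I}w_i^2\le4W^2/m$, Lemma 4 yields

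$$\Bigl|\sum\sigma_iw_i\frac{\rho_i-r}\Delta\Bigr|\le\Bigl|\sum\sigma_iw_i\Bigr|+\frac{2ZW}{\sqrt m}.$$

Let $X'$ be the supremum of $\bigl|\sum\sigma_iw_i|\rho_i-r|\bigr|/\Delta$ over all $S$ and $\Delta$ allowed in (b). By (F2) and (F3), $\|X'\|_*=O(W\sqrt{\log m/m})$.

**Choice of signs:** By Markov's inequality, some signs make each of $Z$, $X$, $X'$ and $|\sum\sigma_iw_i|$ at most five times its expectation. Then (6) and (7) give (a), the bound on $X'$ gives (b), and the total weight changes by $O(W/\sqrt m)$. These conclusions survive reversing all signs. We may thus assume that at least half the signs are negative, so at least $m/4$ weights vanish. ∎

**Proof of Theorem 3.**

**Coreset's size:** Run Algorithm 2 with $\Lambda=\lceil\sqrt d\rceil$, obtaining $O(\log_dn)$ blocks. In each block, apply Lemma 5 until at most $m_0=C'd\varepsilon^{-2}\log(d/\varepsilon)$ points remain.

**Accuracy:** The support sizes decrease geometrically. For a large enough constant $C'$, the values of $\eta$ in one block therefore sum to $O(\sqrt{d\log m_0/m_0})\le\varepsilon':=\varepsilon/200$. The total weight of $B_j$ stays below $2|B_j|$.

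Fix $S$. By (a), each near block has relative error at most $2\varepsilon'$. By (b), a far block has absolute error at most

$$2\varepsilon'|B_j|\Delta_j/\sqrt d\le12\varepsilon'\Lambda^j\Delta_j.$$

By Lemma 3, the total error is at most $146\varepsilon'\operatorname{cost}(P,S)$. ∎

## 3. Results

### 3.1. High Dimension

**Corollary 1.** *Let $1/(100\sqrt d)\le\varepsilon\le1/100$ and $n\ge d^C$. Some input with at most $n$ observations requires $\varepsilon$-coresets of size $\Omega(d\varepsilon^{-2}\log_dn)$. Any encoding from which all costs can be recovered up to a factor $1\pm\varepsilon$ requires $\Omega(d\varepsilon^{-2}\log_dn)$ bits on some such input.*

**Proof.** We use bipartite cuts, as in [12]. Put $h=\lfloor d/2\rfloor$, $k=\min\{h,\lfloor(100\varepsilon)^{-2}\rfloor\}$ and $m=hk=\Theta(d\varepsilon^{-2})$. Take the $m$ unit vectors $(e_a-e_{h+b})/\sqrt2$, for $a\in[h]$ and $b\in[k]$.

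For sign vectors $\sigma,\sigma'$, consider $z=(\sigma,\pm\sigma',0,\dots,0)/\sqrt{h+k}$. Under weights $\omega$, the sum of absolute inner products with $z$ is

$$G_\omega(z)=\frac U{2m}\sum_{a,b}\omega_{ab}(1\mp\sigma_a\sigma'_b),\qquad U=\frac{2m}{\sqrt{2(h+k)}}\ge1.$$

It is at most $U$ when all weights are at most 1.

Suppose that $E=\omega-\omega'$ has at least $m/4$ entries of absolute value at least 1. Khintchine's inequality, applied to the rows $E_a$, gives

$$\max_{\sigma,\sigma'}\sigma^TE\sigma'\ge\sum_a\|E_a\|/\sqrt2\ge\frac m{4\sqrt{2k}}.$$

So one of these $z$ has $|G_\omega(z)-G_{\omega'}(z)|\ge U/(8\sqrt{2k})\ge8\varepsilon U$. Taking $\omega'\equiv1$ shows that $N(d,4\varepsilon)\ge3m/4$. Theorem 1 gives the first claim.

For the second, run Algorithm 1 on these vectors with $K=\lceil10m\sqrt d/\varepsilon\rceil$ and $L=\lfloor\log_Kn/80\rfloor$. Take a binary code of length $m$ and distance at least $m/4$ with $2^{\Omega(m)}$ words. At each scale, keep the groups specified by one codeword. This produces $2^{\Omega(mL)}$ inputs.

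By Lemma 2, any two of them have a query whose normalized costs are at most $2U$ and differ by at least $6\varepsilon U$. They cannot share an encoding. ∎

### 3.2. Fixed Dimension

For fixed $d$, a sum of segments that approximates the Euclidean ball with relative error $\varepsilon$ has $\Omega(\varepsilon^{-2(d-1)/(d+2)})$ summands [13]. The ball is a limit of such sums, so this also bounds $N(d,\varepsilon)$ from below. Theorem 1 gives the following.

**Corollary 2.** *For fixed $d$, $0<\varepsilon<1/4$ and $n\ge(d/\varepsilon)^C$, some input with at most $n$ observations requires $\varepsilon$-coresets of size*

$$\Omega\left(\varepsilon^{-2(d-1)/(d+2)}\,\frac{\log n}{\log(1/\varepsilon)}\right).$$

The power of $1/\varepsilon$ is $1/2$ for a moving circle and $4/5$ for a ball in space.

### 3.3. Cylinders and Distinct Points

A cylinder is the set of points at a fixed positive distance from a line.

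**Corollary 3.** *The coreset lower bounds of Theorem 1 and Corollaries 1 and 2 hold for the sum of distances from distinct points in $\mathbb R^{d+1}$ to a cylinder.*

**Proof.** Form $P_R$ by mapping each $(t,p)\in P$ to $(Rt,p)$, then moving it by at most $1/R$ to make the points distinct. The squared distance from $(Rt,p)$ to the line $\{(R\tau,x+\tau v):\tau\in\mathbb R\}$ is

$$\rho^2-\frac{\langle p-x(t),v\rangle^2}{R^2+\|v\|^2},$$

which tends to $\rho^2$ as $R\to\infty$.

Suppose that every $P_R$ has an $\varepsilon$-coreset for cylinders of size at most $k$. Letting the radius tend to infinity shows that its weights sum to at most $(1+\varepsilon)|P|$. A subsequence of the weight vectors therefore converges as $R\to\infty$. The limit has at most $k$ nonzero entries and is an $\varepsilon$-coreset of $P$ for moving spheres. ∎

The same argument without stretching makes the observations distinct for moving spheres themselves.

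## 4. Example Systems

The marble and the ring of fire in [1] suggest two other models for the radius.

### 4.1. A Marble of Known Radius

**Theorem 4.** *If queries are restricted to moving spheres of radius 1, the largest total sensitivity of at most $n$ observations is $\Theta(d+\log n)$, for $n\ge d$.*

**Proof.**

**Reduction:** We use the projection argument of [8]. An optimal $S^*$ exists, because the cost is continuous and coercive in the values $x(t)$ at the input times. Subtract its trajectory from the data. Then move each $o$, at its own time, to a nearest point $o'$ of $S^*$, obtaining $P'$. The triangle inequality gives $\operatorname{cost}(P',S)\le2\operatorname{cost}(P,S)$ and

$$s_P(o)\le\frac{\operatorname{dist}(o,S^*)}{\operatorname{cost}(P,S^*)}+2s_{P'}(o').$$

So we may assume $\|p\|=1$ for all observations. Then $u=\|x(t)\|^2-2\langle p,x(t)\rangle$.

**Upper bound:** Run Algorithm 2 with $\Lambda=2$. By Auerbach's lemma, there is a projection $\Pi_j$ of norm at most 3 from $\ell_1(B_j)$ onto the polynomials in $t$ of degree at most 2. Define $h\in\mathbb R^P$ on each block by

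$$h|_{B_j}=(\mathrm{Id}-\Pi_j)(u|_{B_j})=-2(\mathrm{Id}-\Pi_j)\bigl(\langle p,x(t)\rangle|_{B_j}\bigr).$$

The whole vector $h$ is linear in $(x,v)$, so it lies in a fixed space of dimension at most $2d$.

On a near block, $\|h|_{B_j}\|_1\le28\operatorname{cost}(B_j,S)$. On a far block, $|\langle p,x(t)\rangle|\le\Delta_j+1\le2\Delta_j$, so $\|h|_{B_j}\|_1=O(2^j\Delta_j)$. Lemma 3 gives $\|h\|_1=O(\operatorname{cost}(P,S))$.

For $o$ in a near block, $\operatorname{dist}(o,S)\le|h(o)|+|(\Pi_ju)(o)|$, and $\|\Pi_ju\|_1\le21\operatorname{cost}(P,S)$. By (2), the first term contributes $O(d)$ sensitivity over all blocks together, and the second contributes $O(1)$ per block. Queries for which a block is far contribute $O(1)$ for that block, as in Theorem 2.

**Lower bound:** The last example in the proof of Theorem 2 uses unit spheres and gives $\Omega(d)$. For $\Omega(\log n)$, put $M=100$ and take $M^{3(L-j)}$ copies of the observation $(M^{2j},0)$, for $j\in[L]$.

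Consider $x(t)=e_1+tM^{-2j}e_2$. In units of $M^{3(L-j)}$, group $j+k$ costs $M^{-3k}\phi(M^{4k})$. This is $\sqrt2-1$ for $k=0$ and at most $M^{-|k|}$ otherwise. Each group thus has total sensitivity at least $1/2$. ∎

### 4.2. An Expanding Ring

Now allow a radius $r(t)=r_0+r_1t$, with $r_0>0$ and $r_1\ge0$, and use the distance $|\rho(o)-r(t)|$.

**Theorem 5.** *For at most $n$ planar observations with times in $[1,n]$, the largest total sensitivity in this model is $\Theta(\log^2n)$. Some such input requires $\varepsilon$-coresets of size $\Omega(\log^2n)$ for every $\varepsilon<1/3$.*

**Proof.**

**Upper bound:** Split the times into $O(\log n)$ dyadic intervals. Computing sensitivities within each interval can only increase them. On one interval, $r(t)\in[\bar r/2,\bar r]$ for some $\bar r$. Define near and far blocks using $\bar r$; the proof of Lemma 3 is unchanged.

On a near block, the distance lies between $|g|/(7\bar r)$ and $2|g|/\bar r$, where $g=\rho^2-r(t)^2\in V$. The proof of Theorem 2 gives $O(\log n)$ per interval.

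**Lower bound:** Put $M=100$ and $L=\lfloor\log_Mn/6\rfloor$. For $a,b\in[L]$, take $M^{a+5(L-b)}$ copies of $(M^{3a},(M^{3b},0))$. There are at most $n$ points. For group $(a,b)$, use the query

$$r(t)=M^{3b}(1+tM^{-3a}),\qquad x(t)=(0,r(t)).$$

Measure costs in units of $M^{a+5(L-b)+3b}$. This group costs $\sqrt5-2>0.23$. Since $\sqrt{R^2+r^2}-r\le\min\{R,R^2/r\}$, group $(a+i,b+j)$ costs at most

$$M^{\min\{i-2j,\ i+j,\ j-2i\}}\le M^{-\max\{|i|,|j|\}}.$$

The inequality holds because the three exponents sum to zero and have $3i$ and $3j$ among their differences. All other groups together therefore cost at most $\sum_{k\ge1}8kM^{-k}<0.1$.

Each of the $L^2$ groups thus carries more than $2/3$ of the cost of its own query, which proves the sensitivity bound. It also forces every average group weight in an $\varepsilon$-coreset to be at most $\frac32(1+\varepsilon)$. If a group were omitted, its query would retain at most a fraction $(1+\varepsilon)/2<1-\varepsilon$ of its cost. ∎

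## 5. Conclusions

A sphere moving at constant velocity can encode many independent $\ell_1$ sparsification problems. For $1/(100\sqrt d)\le\varepsilon\le1/100$ and $n\ge d^C$, its optimal coreset size lies between $\Omega(d\varepsilon^{-2}\log_dn)$ and $O(d\varepsilon^{-2}\log n)$. The total sensitivity is determined up to constants, and its product form disappears when the radius is known.

Two gaps remain. The first is the factor $\log d$ in the coreset size, for which the methods of [10,18] may help. The second is the exact dependence on $\varepsilon$ in fixed dimension, where Corollary 2 and Theorem 3 have different exponents.
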